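# How Much Can a Learner Lose by Joining a Network? Common Noise and Asynchronous Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of least-squares learners whose data share a common noise and are processed at different speeds. A node may then absorb one noise realization several times, first through its neighbors' models and later through its own data. We determine how much this can increase its variance relative to learning alone. The ensemble average and the network's mean error never suffer, but an individual node can lose an unbounded factor. For small step sizes, $N$ equally weighted nodes and a common starting sample, the worst-case factor is of order $\sqrt{\ln N}$. With arbitrary starting samples it is of order $\sqrt{\ln N\cdot\min\{\ln N,\,1+\ln\rho\}}$, where $\rho$ is the ratio of the fastest to the slowest data rate. The upper bounds do not depend on the graph, the regularization strength, the dimension, the conditioning or the noise correlations. Matching lower bounds hold for scalar learners with identical data models.

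## 1 Introduction

A sensor or an institution that joins a learning network hopes for a better model than it could fit alone. Guarantees for an ensemble average do not settle whether it gets one, because each participant uses its own model.

We study this question for the scheme of Hong, Garcia and Eksin [1], stochastic gradient with network regularization (SGN). In their model, the $k$-th samples of all nodes contain the same disturbance $\xi_k$, and each node processes samples on its own clock. A disturbance therefore enters the network at different places at different times, and its copies can reach one node together. We measure the effect by the *inflation factor*: the variance of a networked model divided by the steady-state variance of an isolated one.

In Theorem 1, we show that neither the ensemble average nor the weighted mean of the nodes' errors is inflated. No node is harmed if the nodes read their samples in lockstep.

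In Theorem 2, we bound the inflation of any weighted average of local models by the relative entropy of its weights with respect to the network weights. In Theorem 3, we construct networks that attain these bounds up to a constant. The first corollary gives the worst-case law stated in the abstract. The second shows that distinct data rates eventually make the ensemble variance of order $1/N$, even when all the noise is common.

Three lines of work are relevant. The first compares cooperative and isolated adaptive filters [2, 3], including asynchronous ones [4]. The recent expansion of the local variances of decentralized SGD in [5] also belongs here. These analyses take the noise to be uncorrelated across nodes. Common noise is treated in [1] and its multi-task extension [6], through diffusion approximations in which it reaches all nodes at the same instant. That removes the effect studied here (Remark 1). Comparison with independent noise by Cauchy–Schwarz gives an inflation bound of $N$, and we know of no better earlier bound for this model.

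The second line concerns repeated use of information, or data incest [7]. Covariance intersection [8] guards against it by taking convex combinations, and Theorem 1(c) is an instance of that idea. Our main results quantify the damage when repetition does occur.

The third line supplies our tools. The temporal Fisher information of a Markov chain is monotone [9] and is bounded by entropy production [10]. It was recently applied to Littlewood–Paley functions in [11]; see [12] for such functions in the presence of a potential. We prove a version with noncommuting matrix potentials, whose constants do not depend on the potentials. We also use Rota's martingale representation [13] and a maximal inequality of Harremoës [14].

Our contributions are the small-step covariance of SGN (Section 2.3), the no-harm guarantees (Section 3.2) and the sharp order of individual inflation (Sections 3.3–3.4). Section 4 gives an exact two-node example.

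## 2 Data and Processing Model

### 2.1 Data Model

Node $i\in\{1,\dots,N\}$ estimates $w^*\in\mathbb R^d$ from the samples
$$y_{i,k}=X_iw^*+\varepsilon_{i,k}+\Lambda_i\xi_k,\qquad k\ge1. \tag{1}$$
The noises are independent, centered and identically distributed in $k$. The covariance of $\varepsilon_{i,k}$ is $\sigma_i^2I$ and that of $\xi_k$ is $I$. We assume that $\Omega_i=\sigma_i^2I+\Lambda_i\Lambda_i^\top$ and $H_i=X_i^\top\Omega_i^{-1}X_i$ are positive definite, and put $\eta=\max_i\|H_i\|$.

The gradient noise of local generalized least squares is $z_{i,k}=X_i^\top\Omega_i^{-1}(\varepsilon_{i,k}+\Lambda_i\xi_k)$. Factor its joint covariance as $\mathbb E[z_{i,k}z_{j,k}^\top]=F_iF_j^\top$, so that $F_iF_i^\top=H_i$. Our upper bounds use nothing else about the $F_i$.

### 2.2 Stochastic Gradient with Network Regularization

Let $(a_{ij})$ be the adjacency matrix of an undirected graph. Fix node weights $\hat\alpha_i>0$, their normalization $\alpha_i=\hat\alpha_i/\sum_j\hat\alpha_j$, a penalty $\delta\ge0$ and an exchange rate $\beta>0$. Put $q_{ij}=\delta\beta\hat\alpha_ja_{ij}$, so that $\alpha_iq_{ij}=\alpha_jq_{ji}$. Let $L$ have off-diagonal entries $-q_{ij}$ and zero row sums.

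Write $e_i=w_i-w^*$. With step size $\gamma$, a gradient step at node $i$ on sample $k$ is
$$e_i\leftarrow(I-\gamma H_i)e_i+\gamma z_{i,k}. \tag{2}$$
An exchange step, performed by all nodes together, is
$$e_i\leftarrow\sum_jW_{ij}e_j,\qquad W=I-(\gamma/\beta)L. \tag{3}$$
We call $\gamma$ *admissible* if $\gamma\eta\le1$ and $W$ has nonnegative entries.

Node $i$ performs (2) at the ticks of a counting process $N_i$ with $N_i(t)/t\to\mu_i\in(0,\infty)$ almost surely. Exchanges follow a clock of rate $\beta$ in the same sense. The clocks are independent of the noise, and gradient steps go first in a tie. The *rate imbalance* is $\rho=\max_i\mu_i/\min_i\mu_i$.

At its $n$-th tick, node $i$ reads sample $\lfloor o_i/\gamma\rfloor+n$. The *offsets* $o_i\ge0$ let nodes begin at different places in their streams, as after a backlog. The model of [1] has zero offsets.

By linearity, the initial error adds a decaying term that does not involve the noise. We omit this term and take $e_i(0)=0$.

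### 2.3 Continuous Time Limit

For a probability vector $\nu$, let $e_\nu=\sum_i\nu_ie_i$ and
$$P_\nu(t)=\lim_{\gamma\to0}\frac2\gamma\,\mathbb E\big[e_\nu(t/\gamma)e_\nu(t/\gamma)^\top\big].$$
We write $P_i$ when $\nu$ is the point mass at $i$. The ensemble average corresponds to $\nu=\alpha$.

Put $M_j=\mu_jH_j$ and $A=\operatorname{diag}(M_j)+L\otimes I$. For a unit vector $u\in\mathbb R^d$, the blocks of $v(s)=e^{-sA^\top}(\nu\otimes u)$ solve
$$\dot v_j=-M_jv_j+\sum_l(q_{lj}v_l-q_{jl}v_j). \tag{4}$$
The block $v_j(s)$ is the influence on $u^\top e_\nu$ of noise that entered node $j$ a time $s$ earlier.

**Lemma 1.** *The limit $P_\nu(t)$ exists. With $s_j(x)=t-(x-o_j)/\mu_j$,*
$$u^\top P_\nu(t)u=2\int_{\mathbb R}\Big\|\sum_jF_j^\top v_j(s_j(x))\,\mathbf 1\{0\le s_j(x)\le t\}\Big\|^2dx. \tag{5}$$

*Proof:* See Appendix A.2. □

Here $x$ is a rescaled sample index, and $s_j(x)$ is the time since node $j$ read that sample.

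**Remark 1.** The approximation in [1] drives node $j$ with $\sqrt{\mu_j}B_t$, for one Brownian motion $B$. Formula (5) corresponds to $B_{o_j+\mu_jt}-B_{o_j}$. These processes have the same law at each node, but their joint laws differ unless rates and offsets are equal. Under the former, the right side of (5) becomes $2\int_0^t\|\sum_j\sqrt{\mu_j}F_j^\top v_j(s)\|^2ds$, which is at most $1$ by (6) below and Cauchy–Schwarz. Inflation thus arises because (1) attaches the common noise to the sample index.

## 3 Variance Analysis

An isolated node ($\delta=0$) has $P_i(t)=I-e^{-2tM_i}\to I$, whatever its data and rate. We therefore define the inflation factor as
$$R_\nu(t)=\lambda_{\max}(P_\nu(t)).$$

### 3.1 Preliminaries

Let $\pi(s)=\nu e^{-sL}$ be the law of the random walk with jump rates $q_{ij}$ started from $\nu$. Put
$$D=\sum_j\nu_j\ln(\nu_j/\alpha_j),\qquad \kappa=\min_j\lambda_{\min}(M_j).$$
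For a single node, $D=\ln(1/\alpha_i)$, which is $\ln N$ under equal weights. Covariances and $D$ are continuous in $\nu$, so in proving upper bounds we assume that $\nu$ has positive entries.

**Lemma 2.** *We have $\|v_j(s)\|\le e^{-\kappa s}\pi_j(s)$, and*
$$\int_0^\infty\sum_j\frac{v_j^\top M_jv_j}{\pi_j}\,ds\le\frac12, \tag{6}$$
$$\int_0^\infty s^2\sum_j\frac{\dot v_j^\top M_j\dot v_j}{\pi_j}\,ds\le\Big(\sqrt D+\frac1{\sqrt2}\Big)^2, \tag{7}$$
$$\int_0^\infty s\sum_j\frac{\dot\pi_j^2}{\pi_j}\,ds\le D. \tag{8}$$

*Proof:* See Appendix A.1. □

Inequality (8) is an integrated counterpart of the bound in [10]. The main estimate is (7), which limits how sharply the influences can peak in time.

Define
$$\varphi_j(s)=\|M_j^{1/2}v_j(s)\|,\qquad \psi_j(x)=\mu_j^{-1/2}\varphi_j(s_j(x))\,\mathbf 1\{0\le s_j(x)\le t\}.$$
The $j$-th term in (5) has norm $\psi_j(x)$. By (5) and (6),
$$u^\top P_\nu(t)u\le2\int\Big(\sum_j\psi_j\Big)^2dx,\qquad \sum_j\int\frac{\psi_j(x)^2}{\pi_j(s_j(x))}\,dx\le\frac12, \tag{9}$$
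where each integral in the last sum is over the support of $\psi_j$.

### 3.2 When Cooperation Does No Harm

**Theorem 1.** *The following hold for every graph, penalty and noise correlation.*

*(a) For admissible $\gamma$, every realization of the clocks and every time, $\mathbb E[e_\alpha e_\alpha^\top]\preceq\frac{\gamma}{2-\gamma\eta}I$. In particular, $R_\alpha(t)\le1$.*

*(b) For all rates, offsets and times, $\sum_i\alpha_i\operatorname{tr}P_i(t)\le d$.*

*(c) Consider any reading schedule, independent of the noise, such that a node reading sample $k$ holds a model built only from samples of smaller index. For admissible $\gamma$, every node satisfies $\mathbb E[e_ie_i^\top]\preceq\frac{\gamma}{2-\gamma\eta}I$ at all times.*

*Proof:* See Appendix A.3. □

Part (b) controls the sum of the regularity and consistency measures of [1]. Its constant is attained by isolated nodes as $t\to\infty$.

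Part (c) covers a shared clock with zero offsets. It also gives a remedy when nodes can skip ahead in their streams. Each node keeps a counter, raises it at every exchange to the largest counter in its neighborhood, and increments it to select its next sample. This is Lamport's logical clock [15], and it costs one integer per message.

### 3.3 Upper Bounds for an Individual Learner

**Theorem 2.** *The following hold for every graph, penalty, noise correlation and probability vector $\nu$.*

*(a) With zero offsets and arbitrary rates, $R_\nu(t)\le4+4\sqrt{2D}$ for all $t$.*

*(b) With arbitrary offsets, $R_\nu(t)\le5+4\sqrt{2D}+\sqrt{\tfrac12D\ln\rho}$ for all $t$.*

*(c) For admissible $\gamma$, arbitrary offsets, every realization of the clocks and every time,*
$$\mathbb E[e_\nu e_\nu^\top]\preceq3.2\,(1+D)\,\frac{\gamma}{2-\gamma\eta}\,I.$$
*In particular, $R_\nu(t)\le3.2(1+D)$.*

*Proof:* See Appendix A.4. □

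The matrices $H_j$ need not commute. Neither their condition numbers nor the spectral gap of the graph enters the bounds on $R_\nu$.

### 3.4 Lower Bounds and the Worst-Case Law

**Theorem 3.** *Let $m\ge2$ and $b\ge1$ be integers, and let $N\ge2^{b(m+1)}$. There is a connected network of $N$ equally weighted nodes, with identical scalar data models and $\rho=2^{b-1}$, such that for every large $t$ some offsets give*
$$R_i(t)\ge\frac{b\sqrt m}{9600}$$
*at a fixed node $i$.*

*If $b=1$, the offsets can be chosen independently of $t$. Alternatively, for $b=1$ one can take zero offsets and rates $\mu_j^{(t)}\to1$, and the bound holds for $\liminf_{t\to\infty}R_i(t)$.*

*Proof:* See Appendix A.5. □

For $b=1$ the network is essentially a binary tree. Influence travels toward the root at a nearly constant speed, and deeper nodes read each sample just early enough for its copies to arrive together. Unequal rates allow this alignment on $b$ time scales at once.

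Let $\mathcal R(N,\rho)$ be the supremum of $R_i(t)$ over all nodes, times and instances with $N$ equally weighted nodes and imbalance at most $\rho$. Let $\mathcal R_0(N,\rho)$ be the same supremum with zero offsets.

**Corollary 1.** *For $N\ge8$, with universal implied constants,*
$$\mathcal R(N,\rho)\asymp\sqrt{\ln N\cdot\min\{\ln N,\,1+\ln\rho\}}\quad(\rho\ge1),$$
$$\mathcal R_0(N,\rho)\asymp\sqrt{\ln N}\quad(\rho>1).$$

*Proof:* The upper bounds are Theorem 2 with $D=\ln N$. For the lower bounds, set
$$K=\lfloor\log_2N\rfloor,\qquad b=\min\{1+\lfloor\log_2\rho\rfloor,\lfloor K/3\rfloor\},\qquad m=\lfloor K/b\rfloor-1.$$
Then $m\ge2$ and $b(m+1)\le K<b(m+2)\le2bm$. Theorem 3 applies, and $b\sqrt m\ge\sqrt{bK/2}$. For $\mathcal R_0$, take $b=1$ and $m=K-1$. □

With zero offsets, an arbitrarily small imbalance thus produces the worst order, and the loss can occur arbitrarily late. For a fixed instance with zero offsets, however, the loss is temporary.

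**Corollary 2.** *Fix a connected instance with $\delta>0$, and partition the nodes into classes $C$ of equal rate. Then*
$$\limsup_{t\to\infty}R_\alpha(t)\le\max_C\sum_{j\in C}\alpha_j.$$
*If the offsets are zero, then also $\limsup_{t\to\infty}R_i(t)\le1$ for every $i$.*

*Proof:* Connectivity gives $\pi_j(s)>0$ for $s>0$, so Lemma 2 and (9) extend to point masses $\nu$ by Fatou's lemma. Each $\psi_j$ is dominated by a fixed $L^2$ function translated by $o_j+\mu_jt$. Hence $\int\psi_j\psi_l\to0$ when $\mu_j\ne\mu_l$, uniformly in $u$.

Within a class, summing over the nodes with $\psi_j(x)\neq0$,
$$\Big(\sum_j\psi_j\Big)^2\le\Big(\sum_j\pi_j(s_j)\Big)\sum_j\frac{\psi_j^2}{\pi_j(s_j)}.$$
If $\nu=\alpha$, then $\pi\equiv\alpha$. If the offsets are zero, the $s_j$ coincide within a class, so the first factor is at most $1$. Both claims follow from (9). □

With equal weights and distinct rates, the ensemble therefore gains a full factor $N$ over an isolated learner. The common-noise term that survives $N\to\infty$ in the bound of [1, Lemma 2] is absent.

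## 4 Numerical Illustration

The effect appears with two nodes. Take $d=1$, $H_j=\mu_j=q_{12}=q_{21}=1$ and purely common noise, and let node 2 be ahead by an offset $o$. A node's influence on itself is $(e^{-s}+e^{-3s})/2$, and its influence on the other is $(e^{-s}-e^{-3s})/2$. As $t\to\infty$, formula (5) gives
$$R_1=\tfrac23+\tfrac34e^{-o}-\tfrac5{12}e^{-3o},\qquad R_2=\tfrac23+\tfrac14e^{-o}+\tfrac1{12}e^{-3o},\qquad R_\alpha=\tfrac12(1+e^{-o}).$$

| $o$ | $R_1$ | $R_2$ | $(R_1+R_2)/2$ | $R_\alpha$ |
|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 |
| 0.25 | 1.054 | 0.901 | 0.977 | 0.889 |
| 0.5 | 1.029 | 0.837 | 0.933 | 0.803 |
| 1 | 0.922 | 0.763 | 0.842 | 0.684 |

A small lag harms the trailing node while improving both aggregate measures.

## 5 Conclusions

Asynchronous reading of a common noise can harm individual learners, although it never harms the network on average. The worst individual loss is of order $\sqrt{\ln N}$ under a common start. It rises to order $\ln N$ when offsets are combined with polynomial rate imbalance.

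The sharp orders concern the small-step limit, while Theorems 1(a), 1(c) and 2(c) hold at every admissible step size. We have not optimized the constants, and the lower bound describes growth in $N$ rather than a large loss in small networks.

## Appendix

### A.1 Technical Preliminaries

**Proof of Lemma 2.** The matrix $e^{-sL}$ has nonnegative entries, and $\|e^{-sM_j}\|\le e^{-\kappa s}$. The Lie product formula gives $\|v_j(s)\|\le e^{-\kappa s}\pi_j(s)$.

For each edge $\{j,l\}$ with $q_{jl}>0$, put
$$\omega_{jl}=\pi_jq_{jl}+\pi_lq_{lj},\qquad J_{jl}=\pi_jq_{jl}-\pi_lq_{lj}.$$
Sums over $j<l$ run over these edges. Let $r_j=v_j/\pi_j$ and $E=\sum_j\pi_j\|r_j\|^2$. Then $\dot E=\sum_j(2r_j^\top\dot v_j-\|r_j\|^2\dot\pi_j)$, and (4) gives
$$-\dot E=\sum_{j<l}\omega_{jl}\|r_j-r_l\|^2+2\sum_j\pi_jr_j^\top M_jr_j. \tag{10}$$
Since $E(0)=1$, integration proves (6).

The derivative $\dot v$ also solves (4). Hence (10) holds with $r_j$ replaced by $y_j=\dot v_j/\pi_j$ and $E$ replaced by $\mathcal I=\sum_j\pi_j\|y_j\|^2$. Substituting (4) in $\mathcal I=\sum_jy_j^\top\dot v_j$ gives
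$$\mathcal I=\sum_{j<l}\Big(J_{jl}\frac{r_j+r_l}2+\omega_{jl}\frac{r_j-r_l}2\Big)^{\!\top}(y_l-y_j)-\sum_j\pi_jy_j^\top M_jr_j.$$
Let $\Gamma=\sum_{j<l}J_{jl}^2/\omega_{jl}$. Apply Cauchy–Schwarz to the $J$ terms, using $\|r_j\|\le1$, and separately to the remaining terms. This yields
$$\mathcal I\le\Big(\sqrt\Gamma+\tfrac12\sqrt{-\dot E}\Big)\sqrt{-\dot{\mathcal I}}. \tag{11}$$

By reversibility and the inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$,
$$-\frac d{ds}\sum_j\pi_j\ln\frac{\pi_j}{\alpha_j}=\sum_{j<l}J_{jl}\ln\frac{\pi_jq_{jl}}{\pi_lq_{lj}}\ge2\Gamma.$$
Thus $\int_0^\infty\Gamma\,ds\le D/2$.

Put $Z_T=\int_0^Ts\,\mathcal I\,ds$. Integration by parts gives $\int_0^Ts^2(-\dot{\mathcal I})\,ds\le2Z_T$. Multiplying (11) by $s$ and integrating, we obtain
$$Z_T\le\big(\sqrt{D/2}+\tfrac12\big)\sqrt{2Z_T},\qquad\text{so}\qquad Z_T\le\big(\sqrt D+1/\sqrt2\big)^2.$$
By (10) for $\dot v$, we have $\sum_j\pi_jy_j^\top M_jy_j\le-\dot{\mathcal I}/2$. The integral in (7), truncated at $T$, is therefore at most $Z_T$. This proves (7).

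For (8), repeat the argument with $d=1$, $M_j=0$ and $v=\pi$. Then $\dot E=0$, and the bound becomes $Z_T\le D$. □

The next lemma concerns the discrete recursion.

**Lemma 3.** *Fix an admissible $\gamma$, a realization of the clocks and a terminal time. Let $S_\nu=\sum_j\sup_{n\ge0}(\nu W^n)_j$. Then*
$$\mathbb E(u^\top e_\nu)^2\le\frac{\gamma S_\nu}{2-\gamma\eta},\qquad S_\nu\le\frac{2e}{e-1}(1+D).$$

*Proof:* Go through the updates in reverse order, starting from $v_j=\nu_ju$ and $\pi_j=\nu_j$. At an exchange, set $v_j\leftarrow\sum_lW_{lj}v_l$ and $\pi\leftarrow\pi W$. When node $j$ reads sample $k$, record $v_{j,k}=v_j$ and $\pi_{j,k}=\pi_j$, and then set $v_j\leftarrow(I-\gamma H_j)v_j$.

Summing over the pairs $(j,k)$ that are read, we have $u^\top e_\nu=\gamma\sum v_{j,k}^\top z_{j,k}$. Hence
$$\mathbb E(u^\top e_\nu)^2=\gamma^2\sum_k\Big\|\sum_jF_j^\top v_{j,k}\Big\|^2\le\gamma^2S_\nu\sum_{j,k}\frac{v_{j,k}^\top H_jv_{j,k}}{\pi_{j,k}}. \tag{12}$$
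The inequality is Cauchy–Schwarz, since each node reads a sample at most once and so $\sum_j\pi_{j,k}\le S_\nu$.

The quantity $\sum_j\|v_j\|^2/\pi_j$ starts at $1$. By Cauchy–Schwarz it does not increase at an exchange. At a gradient step it falls by at least $\gamma(2-\gamma\eta)v_{j,k}^\top H_jv_{j,k}/\pi_{j,k}$. The last sum in (12) is thus at most $1/(\gamma(2-\gamma\eta))$, which proves the first claim.

The second claim combines the arguments of [13] and [14]. Let $(\Xi_n)$ be the chain with transition matrix $W$ started from $\alpha$, and let $f=\nu/\alpha$. Reversibility gives $(\nu W^n)_j=\alpha_jW^nf(j)$. It also shows that
$$G_n=W^nf(\Xi_n)=\mathbb E[f(\Xi_0)\mid \Xi_n,\Xi_{n+1},\dots]$$
is a reverse martingale, with $\mathbb E[G_n\mid \Xi_0]=W^{2n}f(\Xi_0)$.

Put $G^*=\max\{1,\sup_nG_n\}$ and $g=\mathbb EG^*$. Then $\sum_j\sup_n(\nu W^{2n})_j\le g$. Doob's inequality states that $y\,\mathbb P(G^*>y)\le\mathbb E[f(\Xi_0);G^*>y]$ for $y\ge1$. Integrating it and applying Jensen's inequality gives
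$$g\le1+\mathbb E[f(\Xi_0)\ln G^*]\le1+D+\ln g\le1+D+g/e.$$
So $g\le\frac e{e-1}(1+D)$. For odd powers, apply this bound to $\nu W$, whose relative entropy is at most $D$. □

### A.2 Proof of Lemma 1

Almost surely, $\gamma N_j(s/\gamma)\to\mu_js$ uniformly on $[0,t]$, and likewise for the exchange clock. Fix such a realization.

Over a rescaled time interval of length $\Delta$, the product of the update matrices is $I-\Delta A+O(\Delta^2)+o(1)$ as $\gamma\to0$. Subdivide $[s,t]$, let $\gamma\to0$, and then let $\Delta\to0$. It follows that the product over $(s,t]$ converges to $e^{-(t-s)A}$, uniformly in $s$.

Set $v_{j,k}=0$ for unread samples. By the equality in (12), the conditional variance of $u^\top e_\nu(t/\gamma)$, divided by $\gamma$, is
$$\int\Big\|\sum_jF_j^\top v_{j,\lceil x/\gamma\rceil}\Big\|^2dx.$$
For $x>o_j$, node $j$ reads sample $\lceil x/\gamma\rceil$ at a rescaled time tending to $(x-o_j)/\mu_j$. The integrands therefore converge almost everywhere to the integrand of (5). They are uniformly bounded and supported in a fixed bounded interval, so the integrals converge.

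Lemma 3 bounds these integrals by a deterministic constant, so we may average over the clocks. □

### A.3 Proof of Theorem 1

**(a)** Since $\alpha W=\alpha$, we have $S_\alpha=1$ in Lemma 3.

**(b)** Let $K_s(i,j)$ be the $d\times d$ blocks of $e^{-sA}$. Summing (5) over an orthonormal basis gives
$$\operatorname{tr}P_i(t)=2\int\Big\|\sum_jK_{s_j}(i,j)F_j\,\mathbf 1\{0\le s_j\le t\}\Big\|_F^2dx.$$
The matrix $(\operatorname{diag}\alpha\otimes I)A$ is symmetric, so $\alpha_iK_s(i,j)^\top=\alpha_jK_s(j,i)$. Consequently
$$\sum_i\alpha_iK_{s_j}(i,j)^\top K_{s_l}(i,l)=\alpha_jK_{s_j+s_l}(j,l).$$
In the $(j,l)$ term of $\sum_i\alpha_i\operatorname{tr}P_i$, we may therefore replace both times by $s=(s_j+s_l)/2$. Changing variables from $x$ to $s$ has Jacobian $2\mu_j\mu_l/(\mu_j+\mu_l)\le\sqrt{\mu_j\mu_l}$. Bounding each inner product by the product of the norms gives
$$\sum_i\alpha_i\operatorname{tr}P_i(t)\le2\sum_i\alpha_i\int_0^\infty\Big(\sum_j\|K_s(i,j)M_j^{1/2}\|_F\Big)^2ds.$$

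For positive $\nu$, apply Cauchy–Schwarz with weights $\pi_j(s)$, and sum (6) over an orthonormal basis. This gives
$$\int_0^\infty\Big(\sum_j\Big\|\sum_i\nu_iK_s(i,j)M_j^{1/2}\Big\|_F\Big)^2ds\le\frac d2.$$
Letting $\nu$ tend to a point mass proves (b).

**(c)** Fix the schedule and put $c=\gamma/(2-\gamma\eta)$. We show by induction that $\mathbb E[e_ie_i^\top]\preceq cI$ for all $i$. Step (3) preserves this by convexity. In step (2), the noise $z_{i,k}$ is independent of $e_i$, so the new covariance is at most $c(I-\gamma H_i)^2+\gamma^2H_i\preceq cI$. □

### A.4 Proof of Theorem 2

Part (c) is Lemma 3, since $2e/(e-1)<3.2$. For the other parts we first derive two consequences of Lemma 2.

Let $\varphi_j^*(s)=\sup_{s'\ge s}\varphi_j(s')$, $\varphi=\sum_j\varphi_j$ and $\varphi^*=\sum_j\varphi_j^*$. Put $\theta(s)=\sum_j\|M_j^{1/2}\dot v_j(s)\|$. Cauchy–Schwarz with weights $\pi_j$, followed by (6) and (7), gives
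$$\|\varphi\|_{L^2}\le1/\sqrt2,\qquad\|s\theta\|_{L^2}\le\sqrt D+1/\sqrt2.$$
Since $v(s)\to0$, we have $\varphi^*(s)\le\int_s^\infty\theta$. Hardy's inequality $\|\int_s^\infty\theta\|_{L^2}\le2\|s\theta\|_{L^2}$ then yields
$$\|\varphi\|_{L^2}\|\varphi^*\|_{L^2}\le1+\sqrt{2D}. \tag{13}$$

Next, $\sum_l\dot\pi_l=0$, so
$$\sum_l(\dot\pi_l)_+=\frac12\sum_l|\dot\pi_l|\le\frac12\Big(\sum_l\frac{\dot\pi_l^2}{\pi_l}\Big)^{1/2}.$$
Integrate over $[s/\rho,\rho s]$, and use Cauchy–Schwarz with (8). For every $s>0$,
$$\sum_l\sup_{s/\rho\le s'\le\rho s}\pi_l(s')\le1+\tfrac12\sqrt{2D\ln\rho}. \tag{14}$$

**(a)** With zero offsets, every $\psi_j$ is supported on $x\ge0$. There, $\mu_j\le\mu_l$ implies $s_j(x)\le s_l(x)$. For such a pair,
$$\int\psi_j\psi_l\,dx\le\sqrt{\mu_j/\mu_l}\int_0^\infty\varphi_j\varphi_l^*\,ds\le\int_0^\infty\varphi_j\varphi_l^*\,ds.$$
Every pair can be ordered in this way. By (9) and (13),
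$$u^\top P_\nu(t)u\le4\int_0^\infty\varphi\varphi^*\,ds\le4+4\sqrt{2D}.$$

**(b)** Split $2\sum_{j,l}\int\psi_j\psi_l\,dx$ according to the ratio of $s_j(x)$ to $s_l(x)$.

On the set where $s_l>\rho s_j$, the integral of $\psi_j\psi_l$ is at most $\sqrt\rho\int_0^\infty\varphi_j(s)\varphi_l^*(\rho s)\,ds$. These sets and their mirror images contribute at most
$$4\sqrt\rho\int_0^\infty\varphi(s)\varphi^*(\rho s)\,ds\le4\|\varphi\|_{L^2}\|\varphi^*\|_{L^2}\le4+4\sqrt{2D}.$$

On the remaining set, $s_j/\rho\le s_l\le\rho s_j$, a condition symmetric in $j$ and $l$. There we use
$$2\psi_j\psi_l\le\psi_j^2\frac{\pi_l(s_l)}{\pi_j(s_j)}+\psi_l^2\frac{\pi_j(s_j)}{\pi_l(s_l)}.$$
By symmetry, (14) and (9), this part contributes at most
$$2\Big(1+\tfrac12\sqrt{2D\ln\rho}\Big)\sum_j\int\frac{\psi_j^2}{\pi_j(s_j)}\,dx\le1+\sqrt{\tfrac12D\ln\rho}.$$
Adding the two contributions proves (b). □

### A.5 Proof of Theorem 3

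#### A.5.1 The network

Put $n=bm$ and $h=1/(8n)$. Let $\lambda_r=2^{-\lfloor r/m\rfloor}$ for $0\le r<n$, and let $\lambda_n=\lambda_{n-1}$. Take layers $V_0,\dots,V_n$ with $|V_r|=2^{r+b-1}$.

For $r<n$, let $k_r=2^{b-1}\lambda_r$, an integer dividing $|V_r|$. Split $V_r$ into groups of size $k_r$, and $V_{r+1}$ into equally many groups of size $2k_r$. Join corresponding groups completely. Each node of $V_r$ then has $2k_r$ neighbors in $V_{r+1}$, and each node of $V_{r+1}$ has $k_r$ neighbors in $V_r$.

The layer $V_0$ is a single group, so the graph is connected. It has fewer than $2^{n+b}\le N$ nodes. Attach the remaining nodes as leaves to one node of $V_n$, and give them that node's rate and offset.

Set $\hat\alpha_j=1$ and $\delta\beta=2^{1-b}$, and let $\mu_j=\lambda_r$ on $V_r$. Every node has the scalar data model $X_j=\sqrt h$ and $\sigma_j^2=\Lambda_j^2=1/2$, with $\Lambda_j>0$. Thus $H_j=h$, and $z_{j,k}$ contains the common term $\sqrt{h/2}\,\xi_k$.

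Fix $i\in V_0$ and take $u=1$. Keeping only the common noise in (5) gives
$$R_i(t)\ge h\int c(x)^2dx,\qquad c(x)=\sum_jv_j(s_j(x))\,\mathbf 1\{0\le s_j(x)\le t\}. \tag{15}$$

Run the walk with rates $q_{jl}$ from $i$. Let $\zeta$ be a killing time with hazard $h\mu_j$ at node $j$; the walk itself continues after $\zeta$. By (4), $v_j(s)$ is the probability that the walk is at $j$ at time $s$ and $\zeta>s$.

#### A.5.2 Hitting times

Let $Y_s$ be the layer of the walk, and let $\tau_r$ be the hitting time of $V_r$. Until $\tau_n$, the process $Y$ is a birth-and-death chain with generator
$$\mathcal Gf(r)=2\lambda_r\big(f(r+1)-f(r)\big)-\lambda_{r-1}\big(f(r)-f(r-1)\big),\qquad\lambda_{-1}=0.$$
The equation $\mathcal Gf=a$ on $\{0,\dots,n-1\}$, with $f(0)=0$, is solved by
$$f(r+1)-f(r)=\lambda_r^{-1}\sum_{k=0}^r2^{k-r-1}a_k. \tag{16}$$

First take $a_k=\lambda_k$. Since $m\ge2$, the increments in (16) are at most $\sum_{j\ge0}2^{-j-1+\lceil j/2\rceil}=2$. Dynkin's formula gives
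$$\mathbb P(\zeta\le\tau_n)\le h\,\mathbb E\int_0^{\tau_n}\lambda_{Y_s}ds\le2nh=\tfrac14.$$

Next take $a_k=1$, and call the solution $t_r$. Then $0<t_{r+1}-t_r\le1/\lambda_r$, so $t_r\le2m/\lambda_r$ for $r<n$. The process $t_{Y_s}-s$ is a martingale until $\tau_n$. Before $\tau_r$, its predictable quadratic variation grows at rate at most $3/\lambda_r$. Optional stopping gives
$$\mathbb E\tau_r=t_r,\qquad\operatorname{Var}\tau_r\le3t_r/\lambda_r\le6m/\lambda_r^2.$$
By Chebyshev's inequality, for each $r<n$ the event
$$B_r=\{\zeta>\tau_r,\ \lambda_r|\tau_r-t_r|\le5\sqrt m\}$$
has probability at least $1-\frac14-\frac6{25}>\frac12$.

The total jump rate in $V_r$ is at most $4\lambda_r$. Given $B_r$, the walk is killed before its next jump, and within time $1/\lambda_r$, with probability at least
$$\int_0^1he^{-(4+h)y}dy\ge h/5.$$
These killing events are disjoint for different $r$. Hence
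$$\sum_{r<n}\mathbb P\big(\text{the walk is killed in }V_r,\ \lambda_r|\zeta-t_r|\le6\sqrt m\big)\ge\frac{nh}{10}=\frac1{80}. \tag{17}$$

#### A.5.3 Aligning the samples

For $j\in V_r$, choose $o_j=t-\lambda_r(t-t_r)\ge0$. Then $s_j(x)=t_r-(x-t)/\lambda_r$.

The killing density at $j$ is $h\lambda_rv_j(s)$. For $t\ge t_n+6\sqrt m/\lambda_n$, a change of variables in (17) therefore gives
$$h\int_{|x-t|\le6\sqrt m}c(x)\,dx\ge\frac1{80}.$$
By (15) and Cauchy–Schwarz,
$$R_i(t)\ge h\int_{|x-t|\le6\sqrt m}c(x)^2dx\ge\frac1{80^2\cdot12\sqrt m\,h}=\frac{b\sqrt m}{9600}.$$

If $b=1$, all rates equal $1$, and $o_j=t_r$ does not depend on $t$.

For the version with zero offsets, take $b=1$ and $\mu_j^{(t)}=t/(t-t_r)$ on $V_r$, where $t>t_n$. Then $s_j(t+y)=t_r-y/\mu_j^{(t)}$. As $t\to\infty$ the rates tend to $1$, and $v$ depends continuously on them. For almost every $|y|\le6\sqrt m$, the value $c(t+y)$ thus converges to its value in the equal-rate construction. Fatou's lemma gives the same lower bound. □

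## References

[1] L. Hong, A. Garcia and C. Eksin, "Distributed networked learning with correlated data," arXiv:1910.12783.

[2] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," arXiv:1206.3728.

[3] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," arXiv:1205.3993.

[4] A. H. Sayed and X. Zhao, "Asynchronous adaptive networks," arXiv:1511.09180.

[5] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[6] L. Hong and A. Garcia, "Distributed networked multi-task learning," arXiv:2410.03403.

[7] M. Hamdi and V. Krishnamurthy, "Removal of data incest in multi-agent social learning in social networks," arXiv:1309.6687.

[8] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conference*, 1997.

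[9] S. Ito and A. Dechant, "Stochastic time-evolution, information geometry and the Cramér–Rao bound," arXiv:1810.06832.

[10] T. Nishiyama and Y. Hasegawa, "Unified speed limits in classical and quantum dynamics via temporal Fisher information," arXiv:2504.04790.

[11] X. Lai, B. Li and J. Li, "Optimal orders for Hilbert-valued Littlewood–Paley functions of symmetric semigroups," arXiv:2611.10710.

[12] E. M. Ouhabaz, "Littlewood–Paley–Stein functions for Schrödinger operators," arXiv:1705.06794.

[13] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, vol. 68, pp. 95–102, 1962.

[14] P. Harremoës, "Some new maximal inequalities," *Statist. Probab. Lett.*, vol. 78, pp. 2776–2780, 2008.

[15] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, pp. 558–565, 1978.
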